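# LIMITS OF CONVEXIFICATION AND A RATE OF DESCENT FOR P-MATRIX LCPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear complementarity problem with a positive semidefinite matrix has an exact convex relaxation. We show that, for every $\varepsilon>0$, this fails for P-matrices that are within $\varepsilon$ of positive semidefinite, have handicap at most $\varepsilon$, and have condition number bounded by an absolute constant. Unless P = NP, no polynomial time relaxation that keeps all the solutions of every problem is exact on these matrices. Unconditionally, the sum-of-squares relaxation needs degree linear in the order of the matrix. On the same matrices, the block version of Murty's descent algorithm ends after a number of steps linear in the input length.

**KEYWORDS:** Linear Complementarity Problem, P-matrix, Separation Property, Convex Relaxation, Sum of Squares, Handicap, Principal Pivoting Method.

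## 1. INTRODUCTION

The LCP $(q,M)$ of order $n$ asks for $w,z\in R^n$ with

$$w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

It has a unique solution for every $q$ exactly when $M$ is a *P-matrix*, that is, when all principal minors of $M$ are positive [7]. We call $M$ *positive semidefinite* (PSD) if $x^TMx\ge0$ for all $x$, whether or not it is symmetric. For PSD matrices the conditions $z\ge0$, $Mz+q\ge 0$, $z^T(Mz+q)\le0$ define a convex set, and (1) can be solved in polynomial time [19].

Murty [23] suggested that a polynomial algorithm for P-matrices would need some form of convexification. He proposed a descent algorithm, based on a higher order separation theorem, that solves a convex nearest point problem in each step. He gave no bound on the number of steps beyond finiteness.

Whether P-matrix LCPs can be solved in polynomial time is still open. Interior point methods are polynomial in the input length and the *handicap* [16]. This is the least $\kappa\ge0$ such that

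$$x^TMx+4\kappa\sum_j \big(x_j(Mx)_j\big)^+\ge0\quad\text{for all }x.$$

The PSD matrices are those of handicap zero. The dependence on $\kappa$ has recently been improved in [10, 21]. Systematic convexifications also exist: reformulation-linearization [26], successive convex relaxation [17], and the sum-of-squares hierarchy [20]. Kothari and Mehta [18] proved sum-of-squares lower bounds for Nash equilibria, a PPAD-complete problem. We know of no such bound for P-matrices.

By a *convexification* we mean a rule that assigns to each rational $(q,M)$ a convex set with two properties. It contains the vector $z$ of every solution of (1). A linear function can be maximized over it in polynomial time, at least well enough to tell a supremum $\le1$ from a supremum $\ge2$. The rule is *exact* on $(q,M)$ if the set contains no other point.

In Section 2 we define a condition number $\chi(M)$, which measures the strength of Murty's separation property. Let $\mathcal P(\varepsilon)$ be the class of P-matrices $M$ such that

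$$M+\varepsilon I\text{ is PSD},\qquad \text{the handicap of }M\text{ is at most }\varepsilon,\qquad \chi(M)\le110 .$$

We prove the following for every fixed $\varepsilon>0$.

a) Unless P = NP, no convexification is exact on $\mathcal P(\varepsilon)$ (Theorem 4 and its corollary).

b) Unconditionally, the sum-of-squares relaxation needs degree $\Omega(n)$ on $\mathcal P(\varepsilon)$, whereas degree 2 suffices for PSD matrices. In fact one point is feasible for the relaxations of $2^n$ problems whose solutions have $2^n$ different bases (Theorem 6).

c) Murty's block algorithm ends in $O(\chi(M)^2L)$ steps for every rational P-matrix LCP of binary length $L$ (Theorem 7). On $\mathcal P(\varepsilon)$ this is $O(L)$ steps.

So exact convexification breaks down as soon as the handicap is allowed to be positive, and it does so on problems that descent solves quickly. These results do not settle the complexity of the general P-matrix LCP. They place no limit on methods that use the P-property as a promise, as the descent algorithm does.

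Recognizing P-matrices and several related classes is coNP-complete [8, 27]. Ma, Végh and Vladu [21] showed that every class between P and P$_0$ is coNP-hard. Theorem 4 widens this range at both ends, to every class between $\mathcal P(\varepsilon)$ and the semimonotone matrices.

## 2. QUANTITATIVE SEPARATION THEOREMS

We write $M_{.j}$ for the $j$th column of $M$ and $\mathbf 1$ for a vector of ones. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $|x|$ is the vector of absolute values. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$.

For $a\ne0$, let $\Delta(a)$ be the set of $j$ such that the hyperplane $a^Tx=0$ strictly separates the complementary pair $\{I_{.j},-M_{.j}\}$. Equivalently, $a_j\,(a^TM_{.j})>0$. The separation theorem in [23] says that $\Delta(a)\neq\emptyset$ when $M$ is a P-matrix. To measure the separation, put

$$\operatorname{sep}(M)=\min_{\|a\|=1}\Big(\sum_{j\in\Delta(a)}\min\{|a_j|,|a^TM_{.j}|\}^2\Big)^{1/2},\qquad \chi(M)=\frac{\sqrt{1+\|M\|^2}}{\operatorname{sep}(M)} .$$

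Part (i) below identifies $1/\operatorname{sep}(M^T)$ with the error bound constant of Chen and Xiang [6].

**THEOREM 1:** Let $M$ be a square matrix and $W=I-M$.

i) $\operatorname{sep}(M)=\min_{D\in\mathcal D}\sigma_{\min}(I-WD)$, where $\sigma_{\min}$ is the least singular value. Hence $\operatorname{sep}(M')\ge\operatorname{sep}(M)-\|M'-M\|$ for every $M'$.

ii) $M$ is a P-matrix if and only if $\operatorname{sep}(M)>0$.

iii) In that case $\operatorname{sep}(M^T)\ge(1+\|W\|/\operatorname{sep}(M))^{-1}$.

iv) $\sum_j(x_j(Mx)_j)^+\ge\operatorname{sep}(M^T)^2\|x\|^2$ for all $x$.

**PROOF:** The $j$th entry of $a^T(I-WD)$ is $(1-D_{jj})a_j+D_{jj}\,a^TM_{.j}$. Its least absolute value over $D_{jj}\in[0,1]$ is $\min\{|a_j|,|a^TM_{.j}|\}$ if $j\in\Delta(a)$, and zero otherwise. This gives (i).

The function $\det(I-WD)$ is affine in each $D_{jj}$. At the vertices of $\mathcal D$ its values are $1$ and the principal minors of $M$. So it has no zero on $\mathcal D$ exactly when these minors are all positive. This gives (ii).

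Part (iii) follows from (i) and the identity $(I-DW)^{-1}=I+D(I-WD)^{-1}W$. For (iv), apply the definition of sep to $M^T$, and note that the product of two positive numbers is at least the square of the smaller. ∎

Both lower bounds use the following construction. Let $K\ge64$, $C>0$ and $\lambda=C(1-1/K)$. Let $U,B$ be $m\times\nu$ matrices with

$$U^TU=CI,\qquad B^TB=\lambda I,\qquad B^T\mathbf 1=0. \tag{2}$$

Let $H$ be a subspace of $R^\nu$ with orthogonal projector $\Pi$. Put $n=2m$ and

$$V=\frac1\lambda U\Pi B^T,\qquad W=\begin{pmatrix}V&V\\-V&-V\end{pmatrix},\qquad M^0=I-W. \tag{3}$$

For $x\in H$ define

$$y^{\pm}=\tfrac12\big(Bx+\tfrac1K\mathbf 1\pm Ux\big),\qquad z(x)=(y^+,y^-),\qquad w(x)=(y^-,y^+).$$

By (2), $V(y^++y^-)=Ux=y^+-y^-$. Therefore

$$w(x)=M^0z(x)\quad\text{for all }x\in H. \tag{4}$$

If in addition

$$|Ux|=Bx+\tfrac1K\mathbf 1, \tag{5}$$

then $y^+$ and $y^-$ are the positive and negative parts of $Ux$. In that case $w(x)$ and $z(x)$ are nonnegative and complementary.

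**THEOREM 2:** In this construction, let $\|M-M^0\|\le1/K$. Then $M+(2/K)I$ is PSD. If moreover

$$|Bh|^T|Uh|\le0.87\,C\|h\|^2\quad\text{for all }h\in H, \tag{6}$$

then $M\in\mathcal P(2600/K)$.

**PROOF:** We have $\|V\|\le\sqrt{C/\lambda}\le1+1/K$. For $g=(g',g'')\in R^{2m}$,

$$g^TWg=(g'-g'')^TV(g'+g'')\le\tfrac12\|V\|\big(\|g'-g''\|^2+\|g'+g''\|^2\big)=\|V\|\,\|g\|^2 .$$

Hence $g^TMg\ge-(2/K)\|g\|^2$, which is the first assertion.

Now assume (6). Let $D=\operatorname{diag}(D',D'')\in\mathcal D$ and $(I-WD)g=\rho=(\rho',\rho'')$. Put

$$p=D'g'+D''g'',\qquad h=\Pi B^Tp/\lambda\in H.$$

Then $g=\rho+(Uh,-Uh)$, and so

$$p=D'\rho'+D''\rho''+(D'-D'')Uh .$$

The entries of $D'-D''$ lie in $[-1,1]$, and $0.87C\le0.9\lambda$. Thus

$$\lambda\|h\|^2=(Bh)^Tp\le\sqrt{2\lambda}\,\|h\|\,\|\rho\|+0.9\lambda\|h\|^2 .$$

It follows that $\sqrt\lambda\|h\|\le10\sqrt2\|\rho\|$, and

$$\|g\|\le\|\rho\|+\sqrt{2C}\,\|h\|\le22\|\rho\| .$$

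By Theorem 1, $\operatorname{sep}(M)\ge\frac1{22}-\frac1{64}\ge\frac1{34}$, so $M$ is a P-matrix. Also $\|I-M\|\le2\|V\|+1/K\le2.05$. This gives $\chi(M)\le110$ and $\operatorname{sep}(M^T)\ge1/71$. By Theorem 1(iv) and the first assertion, the handicap is at most $71^2/(2K)\le2600/K$. ∎

Conditions (5) and (6) are incompatible for vectors in $H$. Indeed (5) implies $x\neq0$ and $|Bx|^T|Ux|\ge(Bx)^T|Ux|=\lambda\|x\|^2$. The next two sections show that efficient convex methods cannot tell which of the two holds.

## 3. GENERAL CONVEXIFICATIONS

We use the Label Cover theorem [1, 24] in its regular form [11]. An instance consists of a biregular bipartite multigraph on $X\cup Y$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. Labels $a$ at $x$ and $b$ at $y$ satisfy $e=xy$ if $\pi_e(a)=b$. The theorem says that for every $\eta>0$ there are fixed label sets for which it is NP-hard to distinguish the following cases:

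- YES: some labelling satisfies all the edges.
- NO: no labelling satisfies more than a fraction $\eta$ of the edges.

Our plan is to turn an instance into a subspace and then apply the central limit theorem. This plan comes from [15] and [4]. There the conclusion about the subspace ignores a small set of blocks that may carry most of the norm. Condition (6) does not permit this, so we prove the following form. The operator view of Label Cover is that of [9], and the use of an expander in Step 1 follows [22].

**THEOREM 3:** For every $\zeta>0$ there is a finite set $S$ with the following property. Given a rational subspace $H$ of vectors $h=(h_1,\ldots,h_N)$ with blocks $h_i\in R^S$, it is NP-hard to distinguish between:

- YES: $H$ contains a vector in which every block is a column of the unit matrix.
- NO: $\sum_i\|h_i\|_\infty^2\le\zeta\sum_i\|h_i\|^2$ for all $h\in H$.

**PROOF:** Choose $\eta\in(0,1)$ so that $\mu=5\eta^{1/3}$ satisfies $3\mu\le\zeta/2$, and take a Label Cover instance.

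*Step 1: expansion.* Let $Z$ be the transition matrix of the two-step random walk from $X$ to $Y$ and back. We may assume that $Z$ has norm at most $\eta$ on functions of mean zero.

To arrange this, take a regular graph of constant degree on $X$ whose random walk has that property. A power of an explicit expander will do. A new label at $x$ lists one old label for each neighbor $x'$ of $x$ in this graph. The new edges are the paths $x,x',y$, and such an edge tests the label listed for $x'$.

The YES case is clearly preserved. In the NO case, give each $x'$ the label listed for it by a random neighbor. In expectation this satisfies the same fraction of old edges as the new labelling does of new edges. So the NO case is preserved too. From now on $\Sigma$ denotes the new label set.

*Step 2: two matrices.* We define symmetric nonnegative matrices $Q$ and $G$ indexed by $X\times\Sigma$.

- $Q((x,a),(x',a'))$ is the probability that the two-step walk from $x$, along edges $e$ and $e'$, ends at $x'$ and has $\pi_e(a)=\pi_{e'}(a')$.
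- For $a\ne a'$, $G((x,a),(x,a'))$ is the fraction of edges $e$ at $x$ with $\pi_e(a)=\pi_e(a')$. All other entries of $G$ are zero.

Put $J=Q-G$. Bounding row sums gives $\|J\|\le2|\Sigma|$.

In the YES case, let $f$ be the indicator vector of the labels $a_x$ in a satisfying labelling. Then $(Qf)(x,a)$ is the fraction of edges at $x$ with $\pi_e(a)=\pi_e(a_x)$. This equals $1$ if $a=a_x$, and $(Gf)(x,a)$ otherwise. Hence $Jf=f$.

For $\alpha,\alpha':X\to\Sigma$, let $Q_{\alpha\alpha'}$ be the $X\times X$ matrix with entries $Q((x,\alpha(x)),(x',\alpha'(x')))$. We claim that in the NO case

$$\|Q_{\alpha\alpha'}\|\le\mu. \tag{7}$$

We have $0\le Q_{\alpha\alpha'}\le Z$ entrywise. Label $X$ by $\alpha$, and label each $y$ by $\pi_{e'}(\alpha'(x'))$ for a random edge $e'=x'y$. The expected fraction of satisfied edges is the mean row sum of $Q_{\alpha\alpha'}$. So this mean is at most $\eta$.

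Use the inner product given by the mean over $X$, and let $f,f'\ge0$ have mean square one. Write $f=f_0+f_1$, where $f_1$ holds the entries larger than $t=\eta^{-1/3}$, and split $f'$ likewise. The means of $f_1$ and $f_1'$ are at most $1/t$. Hence

$$\langle f,Q_{\alpha\alpha'}f'\rangle\le\langle f_0,Q_{\alpha\alpha'}f_0'\rangle+\langle f_1,Zf'\rangle+\langle f,Zf_1'\rangle\le t^2\eta+2(1/t+\eta)\le\mu .$$

This proves (7).

*Step 3: a tensor power.* Fix an integer $T\ge8|\Sigma|^2/\zeta$. Let $S=\Sigma^T$, and index the blocks by $\mathbf x\in X^T$. The ambient space is then the $T$th tensor power of $R^{X\times\Sigma}$. Let $J_i,Q_i,G_i$ denote $J,Q,G$ acting on the $i$th factor, and put

$$H=\{h:J_ih=h\text{ for }i=1,\ldots,T\}.$$

This subspace is computable in polynomial time. In the YES case it contains the $T$th tensor power of the indicator vector from Step 2, which has the required form.

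Consider the NO case, and let $h\in H$. Form $g$ by keeping one entry of largest absolute value in each block of $h$ and setting the others to zero. Let $\mathbf a(\mathbf x)\in\Sigma^T$ be the position kept in block $\mathbf x$. For $i\ne j$ we bound the four terms of

$$J_iJ_j=Q_iQ_j-Q_iG_j-G_iQ_j+G_iG_j.$$

The matrix $G_iG_j$ links only different positions of one block. So $g^TG_iG_jg=0$.

The matrix $Q_iG_j$ links only blocks that agree outside coordinate $i$. Fix those other coordinates, and let $\alpha(x_i)$ be the $i$th component of $\mathbf a(\mathbf x)$. On the kept positions, the entries of $Q_iG_j$ lie between zero and those of $Q_{\alpha\alpha}$. By (7), $|g^TQ_iG_jg|\le\mu\|g\|^2$. The same bound holds for $G_iQ_j$.

For $Q_iQ_j$, fix the coordinates of $\mathbf x$ other than $i$ and $j$. For $u\in X$, let $g_u\in R^X$ list the kept entries of the blocks with $x_j=u$. Let $\alpha_u$ list the $i$th components of their positions. The entries of $Q_iQ_j$ between $g_u$ and $g_{u'}$ are at most those of $Z(u,u')\,Q_{\alpha_u\alpha_{u'}}$. So the contribution is at most

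$$\mu\sum_{u,u'}Z(u,u')\|g_u\|\,\|g_{u'}\|\le\mu\sum_u\|g_u\|^2$$

in absolute value. Summing over the fixed coordinates gives $|g^TQ_iQ_jg|\le\mu\|g\|^2$.

Put $\bar J=\frac1T\sum_iJ_i$. We obtain

$$\|\bar Jg\|^2\le\big(3\mu+4|\Sigma|^2/T\big)\|g\|^2\le\zeta\|g\|^2 .$$

Since $\bar J$ is symmetric and $\bar Jh=h$,

$$\|g\|^2=g^Th=(\bar Jg)^Th\le\sqrt\zeta\,\|g\|\,\|h\| .$$

Thus $\|g\|^2\le\zeta\|h\|^2$, as required. ∎

**THEOREM 4:** Let $\varepsilon>0$. Given a rational matrix $M$ of order $n$ with $M+\varepsilon I$ PSD, it is NP-hard to distinguish between:

- YES: the LCP $(\mathbf 1,M)$ has a solution with $\mathbf 1^Tz\ge2^n$.
- NO: $M\in\mathcal P(\varepsilon)$, so that $w=\mathbf 1$, $z=0$ is the only solution.

**PROOF:** Fix an integer $K\ge\max\{64,2600/\varepsilon\}$. For a finite set $S$, let $\sigma_a$, $a\in S$, be independent variables. Each takes the values $1$ and $-1$ with probability $1/(2K)$ each, and is $0$ otherwise. For $f\in R^S$ put

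$$u(f)=\sum_a\sigma_af_a,\qquad b(f)=\sum_a(|\sigma_a|-1/K)f_a .$$

These variables have mean zero and are uncorrelated. Their variances are $\|f\|^2/K$ and $(1-1/K)\|f\|^2/K$. If $f$ is a column of the unit matrix, then $|u(f)|=b(f)+1/K$.

There is a $\delta>0$, depending on $K$ but not on $S$, such that

$$\|f\|_\infty\le\delta\|f\|\quad\text{implies}\quad \mathbb E|u(f)b(f)|\le0.7\,\|f\|^2/K. \tag{8}$$

Otherwise there would be a sequence of unit vectors $f$, of any dimensions, with $\|f\|_\infty\to0$ and violating the bound. By Lindeberg's theorem, $(u(f),b(f))$ would converge in distribution to a pair of independent normal variables. The fourth moments are bounded, so $\mathbb E|u(f)b(f)|$ would tend to $(2/\pi)\sqrt{1-1/K}/K$. This is less than $0.7/K$, a contradiction.

Apply Theorem 3 with $\zeta=\delta^2/10$. Realize the variables $\sigma_a$ on a uniform probability space $\Omega$ with $(2K)^{|S|}$ points. Define $U$ and $B$, with rows indexed by $\{1,\ldots,N\}\times\Omega$, by

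$$(Uh)_{i,\omega}=u(h_i)(\omega),\qquad(Bh)_{i,\omega}=b(h_i)(\omega).$$

Then (2) holds with $C=|\Omega|/K$. Form $M^0$ from $U,B,H$ as in (3), and put

$$M=M^0-\theta\,\mathbf 1\mathbf 1^T,\qquad\theta=2^{-n}/K .$$

This takes polynomial time, and $\|M-M^0\|\le1/K$. By Theorem 2, $M+\varepsilon I$ is PSD.

In the YES case some $x\in H$ satisfies (5). We have $\mathbf 1^Tz(x)=m/K>0$. Scale $(w(x),z(x))$ by a positive factor to get $(w,z)$ with $\mathbf 1^Tz=1/\theta\ge2^n$. By (4), $Mz+\mathbf 1=M^0z=w$. So $(w,z)$ solves the LCP $(\mathbf 1,M)$.

In the NO case, let $h\in H$. The blocks with $\|h_i\|_\infty>\delta\|h_i\|$ have total squared norm at most $\zeta\|h\|^2/\delta^2=0.1\|h\|^2$. On these blocks use the Cauchy-Schwarz inequality, and on the others use (8). This gives $|Bh|^T|Uh|\le0.8\,C\|h\|^2$. By Theorem 2, $M\in\mathcal P(\varepsilon)$. ∎

**COROLLARY:** Let $\varepsilon>0$. Unless P = NP, no convexification is exact on all the LCPs $(\mathbf 1,M)$ with rational $M\in\mathcal P(\varepsilon)$. Also, membership is coNP-hard for every class of matrices that contains $\mathcal P(\varepsilon)$ and consists of semimonotone matrices.

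**PROOF:** For an exact convexification, the supremum of $\mathbf 1^Tz$ is $0$ in the NO case of Theorem 4 and at least $2^n$ in the YES case. So it would distinguish the two in polynomial time.

A matrix is semimonotone exactly when (1) has a unique solution for every $q>0$ [7]. In the YES case the LCP $(\mathbf 1,M)$ has two solutions, so $M$ is not semimonotone. ∎

## 4. SUMS OF SQUARES

Let $d\ge2$. A *solution of the degree $d$ relaxation* of (1) is a linear functional $\Phi$ on the polynomials in $(w,z)$ of degree at most $d$ such that

$$\Phi(1)=1,\qquad\Phi\big((w-Mz-q)_j\,f\big)=0,\qquad\Phi(w_jz_jf)=0,\qquad\Phi(pf^2)\ge0. \tag{9}$$

These conditions are imposed for all $j$, all polynomials $f$ and all monomials $p$, whenever the degree is at most $d$. They include the sum-of-squares constraints [20] and the product constraints of reformulation-linearization [26] up to that degree. The *point* of $\Phi$ is $(\bar w,\bar z)=(\Phi(w),\Phi(z))$.

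If $M$ is PSD, degree 2 is exact. Indeed $\bar w=M\bar z+q\ge0$ and $\bar z\ge0$, and

$$0=\Phi(z^Tw)=\bar z^T\bar w+\Phi\big((z-\bar z)^TM(z-\bar z)\big)\ge\bar z^T\bar w .$$

For the lower bound we take $U$ and $B$ from a random system of parity constraints. Constraints of the following Hadamard type appear in [5]; see also [3].

Let $K=2^r\ge64$. Call the $k=2K-1$ nonzero vectors of $\mathbb F_2^{r+1}$ *slots*. The $K$ slots $(\alpha,1)$ are *inputs*, and the $K-1$ slots $(\alpha,0)$ are *outputs*.

There are $\nu$ variables $x_v$ and $C\nu$ constraints $e=(l,i)$, where $1\le l\le C$ and $1\le i\le\nu$. For each $l$ and each slot $s$, choose a uniform permutation $\pi_{l,s}$ of $\{1,\ldots,\nu\}$. For each $e$ and $s$, choose a uniform sign $\epsilon_{e,s}$. All these choices are independent. Slot $s$ of $e=(l,i)$ holds the variable $v(e,s)=\pi_{l,s}(i)$, and its value is $\xi_{e,s}=\epsilon_{e,s}\,x_{v(e,s)}$.

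A vector $x\in\{\pm1\}^\nu$ *satisfies* $e$ if there is a $\beta\in\mathbb F_2^{r+1}$ with $\xi_{e,s}=(-1)^{\beta\cdot s}$ for all $s$. Define $U$ and $B$, with rows $(e,\gamma)$ for $\gamma\in\mathbb F_2^r$, by

$$(Ux)_{e,\gamma}=\frac1K\sum_\alpha(-1)^{\gamma\cdot\alpha}\xi_{e,(\alpha,1)},\qquad(Bx)_{e,\gamma}=\frac1K\sum_{\alpha\ne0}(-1)^{\gamma\cdot\alpha}\xi_{e,(\alpha,0)} .$$

Each variable occurs $C$ times in each slot, so orthogonality of characters gives (2).

Suppose $x$ satisfies $e$ with $\beta=(\gamma_0,\beta')$. Then $|(Ux)_{e,\gamma}|$ and $(Bx)_{e,\gamma}+1/K$ both equal $1$ for $\gamma=\gamma_0$, and both equal $0$ for other $\gamma$. So (5) holds in the rows of $e$.

**THEOREM 5:** For each such $K$ there are an integer $C$ and an $\eta>0$ for which the following hold with probability tending to one as $\nu\to\infty$.

i) Condition (6) holds with $H=R^\nu$.

ii) Any $j\le\eta\nu$ constraints contain at least $(k-5/4)j$ distinct variables.

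**PROOF:** (i) Put $F(h)=|Bh|^T|Uh|/C$. We treat small and large entries of $h$ separately, in the manner of [13].

*The mean.* Fix $h$ with $\|h\|\le1$, and fix a row. The entries of $Bh$ and $Uh$ in that row are independent, and each has second moment at most $1/(K\nu)$.

The entry of $Uh$ is a sum of $K$ independent, identically distributed, symmetric terms. So it has the form $Y-Y'$, with $Y,Y'$ independent and identically distributed of mean zero. If $y(t)$ is their quantile function, then

$$\mathbb E|Y-Y'|=2\int_0^1(2t-1)y(t)\,dt\le\tfrac2{\sqrt3}\sqrt{\mathbb EY^2}=\sqrt{\tfrac23\,\mathbb E(Y-Y')^2}.$$

There are $KC\nu$ rows, so $\mathbb EF(h)\le\sqrt{2/3}<0.82$.

*Small entries.* Put $t=200K$. Call $h$ *flat* if $\|h\|\le1$ and $\|h\|_\infty\le t/\sqrt\nu$. For flat $h$, each constraint contributes between $0$ and $t^2/\nu$ to $|Bh|^T|Uh|$. So changing one sign, or applying a transposition to one permutation, changes $F(h)$ by at most $2t^2/(C\nu)$.

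Reveal the $2kC\nu$ signs and permutation values one at a time. Azuma's inequality gives

$$\Pr[F(h)>0.83]\le\exp\big(-10^{-4}C\nu/(16kt^4)\big).$$

By (2), $F$ is 2-Lipschitz on the unit ball. The flat vectors contain a $1/200$-net of size at most $401^\nu$. So for $C$ large enough, with probability tending to one, $F\le0.84$ on all flat vectors. We also require $C\ge(300K)^2$.

*Large entries.* For an output $s$ and an input $s'$, let $P_l$ be the matrix of the permutation $\pi_{l,s'}\pi_{l,s}^{-1}$. Put $G_{ss'}=\sum_l(P_l+P_l^T)$. The $P_l$ are independent and uniform.

Friedman's theorem [12] says that for every $\epsilon'>0$, with probability tending to one, such a matrix has norm at most $2\sqrt{2C-1}+\epsilon'$ on $\mathbf 1^\perp$. So we may assume that this norm is at most $3\sqrt C$ for all $s,s'$.

Let $\|h\|=1$. Write $h=f+g$, where $g$ holds the entries larger than $t/\sqrt\nu$ in absolute value. Then $f$ is flat and $\|g\|_1\le\sqrt\nu/t$. Hence

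$$|g|^TG_{ss'}|h|\le\frac{2C}\nu\|g\|_1\|h\|_1+3\sqrt C\le\frac{2C}t+3\sqrt C .$$

Bounding each row of $B$ and $U$ by the triangle inequality gives

$$|Bg|^T|Uh|+|Bf|^T|Ug|\le\frac1K\sum_{s,s'}|g|^TG_{ss'}|h|\le K\Big(\frac{2C}t+3\sqrt C\Big)\le0.02\,C .$$

Therefore $F(h)\le F(f)+0.02\le0.86$.

(ii) Take $\eta\le1/(2k)$. Fix $j\le\eta\nu$ constraints, and reveal their $kj$ variables in turn. Each repeats an earlier one with conditional probability at most $kj/(\nu-j)\le2kj/\nu$. So the probability that some $j$ constraints have more than $5j/4$ repetitions is at most

$$\binom{C\nu}j2^{kj}\Big(\frac{2kj}\nu\Big)^{5j/4}\le\big(c_1(j/\nu)^{1/4}\big)^j,$$

where $c_1$ depends only on $K$ and $C$. Choose $\eta$ with $c_1\eta^{1/4}\le1/2$. Then the sum over $1\le j\le\eta\nu$ tends to zero. ∎

**THEOREM 6:** For every $\varepsilon>0$ there are $c>0$ and an integer $n_0$ such that the following holds for all sufficiently large multiples $n$ of $n_0$. There is one functional $\Phi$ of degree at least $cn$, with $\mathbf 1^T\Phi(z)\ge2n$, such that for every $z^*\in\{0,1\}^n$ there is a rational LCP $(q,M)$ with these properties:

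i) $M\in\mathcal P(\varepsilon)$, and the unique solution is $w=\mathbf 1-z^*$, $z=z^*$.

ii) $\Phi$ satisfies (9).

iii) $M$ has at most $1/c$ nonzero entries in each row and column. The entries of $M$ and $q$ lie in a finite set that depends only on $\varepsilon$.

**PROOF:** Take a power of two $K\ge\max\{64,2600/\varepsilon\}$ and a system with both properties in Theorem 5. Form $M^0$ by (3) with $H=R^\nu$. Its order is $n=2KC\nu$, so we put $n_0=2KC$. The matrix $M^0$ has a bounded number of nonzero entries in each row and column, and they come from a fixed finite set.

*Step 1: a functional on the cube.* This step is the argument of Grigoriev [14] and Schoenebeck [25].

A *check* is a set of slots whose sum in $\mathbb F_2^{r+1}$ is zero. A nonempty check has at least three slots. The checks form the dual of the code $\{(\beta\cdot s)_s\}$. So the indicator function $1_e$ of the vectors satisfying $e$ is the average, over all checks, of the product of $\xi_{e,s}$ over the check.

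A *selection* $\Gamma$ assigns a check to each constraint. Its *size* is the number of nonempty checks. Selections add by symmetric difference. On the cube, the product of all the selected $\xi_{e,s}$ equals $\operatorname{sgn}(\Gamma)\,x^{\partial\Gamma}$. Here $\operatorname{sgn}(\Gamma)$ is the product of the selected signs, $\partial\Gamma$ is the set of variables selected an odd number of times, and $x^Y=\prod_{v\in Y}x_v$.

A selection of size $j\le\eta\nu$ has at least $3j$ slots, with at most $5j/4$ repetitions among them. So at least $3j-2(5j/4)$ variables occur exactly once, and

$$|\partial\Gamma|\ge j/2. \tag{10}$$

Put $d_0=\lfloor\eta\nu/4\rfloor$, and assume $d_0\ge4k$. Call $\Gamma$ *small* if its size is at most $2d_0$ and $|\partial\Gamma|\le d_0$. The sum of two small selections has size at most $\eta\nu$, so (10) applies to it. Two facts follow:

- A small $\Gamma$ is determined by $\partial\Gamma$.
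- If $\Gamma,\Gamma'$ are small and $|\partial(\Gamma+\Gamma')|\le d_0$, then $\Gamma+\Gamma'$ is small.

For $|Y|\le d_0$, define $\Psi(x^Y)=\operatorname{sgn}(\Gamma)$ if $Y=\partial\Gamma$ for a small $\Gamma$, and $\Psi(x^Y)=0$ otherwise. Extend $\Psi$ linearly to the functions of degree at most $d_0$ on the cube. Then $\Psi(1)=1$.

Say that two sets of size at most $d_0/2$ are equivalent if their symmetric difference is $\partial\Gamma$ for a small $\Gamma$. By the two facts this is an equivalence relation. If $Y,Y'$ lie in the class of $Y_0$, then

$$\Psi(x^Yx^{Y'})=\Psi(x^Yx^{Y_0})\,\Psi(x^{Y'}x^{Y_0}).$$

For inequivalent $Y,Y'$ the left side is zero. So the moment matrix is block diagonal with PSD blocks of rank one, and

$$\Psi(f^2)\ge0\quad\text{if }\deg f\le d_0/2. \tag{11}$$

A selection $\Gamma$ supported on one constraint $e$ is small. The second fact gives $\Psi(\operatorname{sgn}(\Gamma)x^{\partial\Gamma}f)=\Psi(f)$ for $\deg f\le d_0-k$. Averaging over the checks gives $\Psi(1_ef)=\Psi(f)$. Consequently, if $\phi,\phi'$ are functions of the variables of $e$ that agree whenever $e$ is satisfied, then

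$$\Psi(\phi f)=\Psi(\phi'f)\quad\text{if }\deg f\le d_0-2k. \tag{12}$$

*Step 2: the functional $\Phi$.* Let $R\ge4K$ be an integer, to be fixed in Step 3, and let $d=\lfloor d_0/(2k)\rfloor$. For a polynomial $f$ of degree at most $d$, put

$$\Phi(f)=\Psi\big(f(Rw(x),Rz(x))\big).$$

Each index $j$ of the LCP belongs to one constraint $e(j)$, and each constraint has $2K$ indices. The functions $w_j(x)$ and $z_j(x)$ are affine in the variables of $e(j)$. When $e(j)$ is satisfied, they are nonnegative and their product is zero. So $\Phi(w_jz_jf)=0$ by (12).

Each $w_j(x)$ and $z_j(x)$ also agrees, whenever $e(j)$ is satisfied, with the square of a function of the variables of $e(j)$. Such a function has degree at most $k$. In $pf^2$, use (12) to replace the factors of the monomial $p$ by these squares, one at a time. The remaining factor always has degree at most $2k(d-1)\le d_0-2k$, so (12) applies. The result is the square of a function of degree at most $kd\le d_0/2$. By (11), $\Phi(pf^2)\ge0$.

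*Step 3: the problems.* Let $\tau_e(z)$ be $1/R$ times the sum of the $z_j$ with $e(j)=e$. Since $\sum_\gamma(Bx)_{e,\gamma}=0$,

$$\tau_e(Rz(x))=1\quad\text{for all }x. \tag{13}$$

In particular $\mathbf 1^T\Phi(z)=RC\nu\ge2n$.

Given $z^*\in\{0,1\}^n$, put $w^*=\mathbf 1-z^*$. Define $q$ and $M$ by

$$q_j=\frac{(w^*-M^0z^*)_j}{1-\tau_{e(j)}(z^*)},\qquad(Mz)_j=(M^0z)_j-q_j\,\tau_{e(j)}(z).$$

The denominators are at least $1/2$, so the $|q_j|$ are bounded independently of $n$, $z^*$ and $R$. The matrix $M^0-M$ is block diagonal, with norm at most $2K\max_j|q_j|/R$. Fix $R$ so that this is at most $1/K$ for every $z^*$. Then $M\in\mathcal P(\varepsilon)$ by Theorem 2, and (iii) holds for small enough $c$.

Finally,

$$(w-Mz-q)_j=(w-M^0z)_j-q_j\big(1-\tau_{e(j)}(z)\big).$$

This vanishes at $(w^*,z^*)$ by the choice of $q$, which proves (i). It vanishes at $(Rw(x),Rz(x))$ for every $x$, by (4) and (13). Together with Step 2, this proves (ii). The degree $d$ is at least $cn$ for small enough $c$ and all large $n$. ∎

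The functional $\Phi$ does not depend on $z^*$. So a solution of the relaxation can carry no information about the complementary feasible basis.

## 5. THE ALGORITHM

We recall the descent algorithm of [23]. A *complementary basis* $A$ has columns $A_{.j}\in\{I_{.j},-M_{.j}\}$, and its cone is $\operatorname{Pos}(A)=\{A\alpha:\alpha\ge0\}$. Write $\bar A_{.j}$ for the other member of the $j$th pair. We may start from any complementary basis.

**GENERAL STEP:** Compute the point $x$ of $\operatorname{Pos}(A)$ nearest to $q$. This is a convex quadratic program and takes polynomial time [19]. If $x=q$, stop: the basis $A$ solves (1). Otherwise put $a=q-x$. The *block rule* replaces $A_{.j}$ by $\bar A_{.j}$ for all $j\in\Delta(a)$. The *steepest rule* does so for one $j\in\Delta(a)$ that maximizes $a^T\bar A_{.j}$.

The following analysis is of the kind used by Bárány and Onn [2] for colourful linear programming.

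**THEOREM 7:** Let $M$ be a P-matrix and $\chi=\chi(M)$. Each step multiplies the squared distance from $q$ to the current cone by at most $1-1/\chi^2$ under the block rule, and by at most $1-1/(n\chi^2)$ under the steepest rule. For rational data of binary length $L$, the algorithm ends in $O(\chi^2L)$ and $O(n\chi^2L)$ steps respectively.

**PROOF:** Write $x=A\alpha$ with $\alpha\ge0$. Since $x$ is the nearest point, $a^TA_{.j}\le0$ for all $j$, with equality when $\alpha_j>0$. So for $j\in\Delta(a)$ we have $\alpha_j=0$ and $t_j=a^T\bar A_{.j}>0$. By the definition of sep,

$$\sum_{j\in\Delta(a)}t_j^2\ge\operatorname{sep}(M)^2\|a\|^2 .$$

Let $E$ be the set of indices exchanged, and let $\Lambda^2=1+\|M\|^2$. The point

$$x'=x+\Lambda^{-2}\sum_{j\in E}t_j\bar A_{.j}$$

lies in the new cone. The matrix $(I,-M)$ has norm $\Lambda$, so

$$\|q-x'\|^2\le\|a\|^2-\Lambda^{-2}\sum_{j\in E}t_j^2 .$$

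Under the block rule $E=\Delta(a)$. Under the steepest rule the sum is at least $1/n$ of the sum over $\Delta(a)$. This gives the two rates.

The first distance is at most $\|q\|\le2^{O(L)}$. Each distance is the distance from $q$ to the span of some independent columns of $(I,-M)$. Its square is therefore a ratio of two Gram determinants. By the Cauchy-Binet formula, it is either zero or at least $2^{-O(L)}$. The bounds on the number of steps follow. ∎

On $\mathcal P(\varepsilon)$ the block rule therefore halves the distance in a number of steps bounded by an absolute constant. It solves each problem of Theorem 6, and each NO instance of Theorem 4, in polynomial time. For general P-matrices $\chi$ can be exponentially large in $L$, and Theorem 7 then gives no polynomial bound.
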